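# Recovering the Selection Process in Gene Regulatory Networks with Latent Confounders and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene regulatory network inference (GRNI) asks which genes causally control which others. Two genes can also be dependent because of a latent confounder, or because only surviving cells are sequenced. Luo et al. showed that, in acyclic and faithful models, perturbations separate these three sources up to equivalence classes of conditional independence patterns. Can the selection process itself be recovered, and then removed? We show that it can, and we determine exactly which designs of randomized perturbations achieve this. Assume that densities and survival probabilities are positive. Over all networks of Kelly-width at most $k$, the survival function is identifiable up to scale if and only if every set of at most $2k$ genes is perturbed together in some experiment. The graph is unknown, the mechanisms and confounders are arbitrary, and neither faithfulness nor genericity is assumed. Acyclic networks have $k=1$, so double perturbations suffice for any number of genes. We also prove that single-gene perturbations suffice under a generic faithfulness condition, that shifts of unknown size can replace randomization, and that sparse selection can be estimated at a uniform rate.

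## 1 Introduction

GRNI is a causal discovery problem. Its basic difficulty is that a dependence between two genes may reflect regulation, an unmeasured common cause, or selection of the cells that reach the sequencer.

Luo et al. [1] brought selection into GRNI and proposed the algorithm GISL. Their main theorem concerns acyclic models under the Markov and faithfulness assumptions. It states that the three kinds of relation are identifiable up to equivalence classes of four conditional independence (CI) patterns, and that the presence of selection and confounding is identifiable. Later work refined these classes [2]. Hou et al. [3] then proved that one perturbation per gene identifies a maximal ancestral graph. These results do not say how strongly selection acts, or what the cells looked like before it acted. They also cannot orient the edge between two genes that are at once causally linked, confounded and selected.

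This raises a question: which experiments determine the probability $s(x)$ that a cell with expression $x$ survives? Once $s$ is known up to a constant, weighting cells by $1/s$ removes the bias from every experiment. Randomizing all genes at once would reveal $s$, but is not feasible. Perturbing two at a time is [7].

To see why two might be enough, consider all experiments that randomize a gene $j$ together with one partner. Suppose that, among surviving cells, the conditional law of $X_j$ given the other genes is the same for every partner. We show that regulation and confounding then contribute nothing to this law, even through cancellation. It is produced by selection alone and can be divided out. In an acyclic network some gene always passes this test, and the step can be repeated.

We make three contributions.

1. We give a necessary and sufficient condition on a design for identifying the survival function and the unselected distributions (Theorem 3.3). It holds without faithfulness and allows feedback.
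2. We obtain the same conclusion from the single-gene design of [1] under a generic condition (Theorem 3.6), and from soft perturbations (Theorem 3.7). Regulation and confounding can then be studied as if there were no selection (Corollary 3.8).
3. We prove a finite-sample bound that is uniform over networks and depends logarithmically on the number of genes (Theorem 4.1).

These conclusions require positivity and some knowledge of how perturbations act, which [1] does not assume. Appendix C explains why such assumptions are needed.

## 2 Preliminaries

### 2.1 Causal formulation of networks, perturbations and survival

Let $V=\{1,\dots,N\}$, $N\ge2$, index the genes, whose expression levels lie in standard Borel spaces. A *network* consists of a directed graph on $V$ without self-loops and equations
$$X_i=f_i(X_{\mathrm{pa}(i)},U),\qquad i\in V .$$
The variable $U$ collects all noise terms and latent confounders, and its law is arbitrary. Cycles are allowed, provided that the equations of every subset of genes have a unique, measurable solution given the remaining variables [8]. Acyclic networks always have this property.

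A *hard perturbation* of $T\subseteq V$ replaces the equation of each $i\in T$ by $X_i=Z_i$. The $Z_i$ have known laws $q_i$ and are independent of each other and of $U$. A *design* $\mathcal T$ is a family of such targets. Densities are taken with respect to $q=\bigotimes_i q_i$, so a randomized gene has marginal density $1$.

After perturbation, a cell with expression $x$ survives with probability $s(x)$. This is the factor $f_s$ in Equation (1) of [1]. A *model* is a network together with a survival function $s$.

**Assumption 2.1 (Positivity).** We have $0<s\le1$. In each experiment, the law of $X$ before selection has a positive density $p_T$.

The data are the densities of the surviving cells,
$$\tilde p_T=\frac{s\,p_T}{\int s\,p_T\,dq},\qquad T\in\mathcal T. \tag{1}$$
We say that selection is *identifiable* in a class of models if any two of them with the same data have proportional survival functions. In that case every $p_T\propto\tilde p_T/s$ is determined as well. We write $p_T^W$ for the marginal density of $X_W$ and $W-j$ for $W\setminus\{j\}$. Identities between functions hold almost everywhere.

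**Definition 2.2 (Selection pair).** Genes $i,j$ form a *selection pair* if $s$ is not the product of a function free of $x_i$ and a function free of $x_j$.

However $s$ is split into independent survival criteria, one criterion must involve both genes of such a pair.

### 2.2 Understanding selection bias: why CI patterns are not enough

**Example 1.** Let $X,Y\in\{\pm1\}$, with uniform perturbation laws and a latent uniform sign $\xi$. In each of two networks, a latent switch chooses a regime.

- *Network I, where $X$ activates $Y$.* With probability $1/3$, $X=\xi$ and $Y=X$. With probability $4/15$, both genes copy $\xi$. Otherwise they are independent and uniform.
- *Network II, where $Y$ represses $X$.* With probability $1/3$, $Y=\xi$ and $X=-Y$. Otherwise both genes copy $\xi$.

Every unselected density has the form $1+axy$, with $a$ as follows.

| Target | $\emptyset$ | $\{X\}$ | $\{Y\}$ | $\{X,Y\}$ |
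|---|---|---|---|---|
| Network I | $3/5$ | $1/3$ | $0$ | $0$ |
| Network II | $1/3$ | $0$ | $-1/3$ | $0$ |

Take $s_{\rm I}=(3+x+y)/5$ and $s_{\rm II}=s_{\rm I}\,(3+xy)/4$. Multiplying a density by $3+xy$ and normalizing sends $a$ to $(3a+1)/(a+3)$. So the two models give identical data in the first three experiments, although they disagree on both the direction and the sign of regulation.

No accidental independence is involved. Perturbing either gene changes both the marginal and the conditional law of the other, as both graphs predict. The double perturbation tells the models apart.

## 3 Methodology

We first give a test that isolates selection (§3.1). We then turn it into an algorithm (§3.2) and state the identifiability results (§3.3).

### 3.1 Differentiating selection from regulation and confounding

The size of the experiments we need depends on the amount of feedback.

**Definition 3.1 (Width).** Fix an ordering $\prec$ of $V$. Let $A_i$ consist of $i$ and all genes $v\prec i$ that can be reached from $i$ by a directed path whose interior vertices all come after $i$. The *width* of the network is the minimum of $\max_i|A_i|$ over all orderings.

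This is the Kelly-width of Hunter and Kreutzer [9], written through elimination orderings. Acyclic graphs have width $1$. If deleting $f$ genes breaks all cycles, the width is at most $f+1$.

Call a design *$t$-covering* if every set of at most $t$ genes lies in one of its targets.

**Lemma 3.2 (Invariance forces independence).** Let the network have width at most $k$, and let $\mathcal T$ be $2k$-covering. Let $j\in W\subseteq V$ and $B\subseteq V$ with $|B|\le k$. Suppose that the conditional density $p_T^W/p_T^{W-j}$ is the same for all $T\in\mathcal T$ containing $B$. Then it equals $1$.

Selection on $X_W$ changes this conditional density in the same invertible way in every experiment. The hypothesis of the lemma can therefore be checked on selected cells.

### 3.2 Algorithm PEEL: removing selection one gene at a time

> **Input:** the densities $\tilde p_T$ for $T\in\mathcal T$, and a bound $k$ on the width.
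>
> **Step 1. Initialize.** Set $W=V$ and $m_T=\tilde p_T$.
>
> **Step 2. Find an invariant conditional.** Find $j\in W$ and a set $B\ni j$ of at most $k$ genes such that $m_T/\int m_T\,dq_j$ is the same function for all $T\in\mathcal T$ containing $B$. Call this function $\rho_j$.
>
> **Step 3. Reweight and marginalize.** For every $T\in\mathcal T$, replace $m_T$ by $\int(m_T/\rho_j)\,dq_j$. Remove $j$ from $W$. If $W\neq\emptyset$, return to Step 2.
>
> **Output:** $\prod_{j\in V}\rho_j$.

Step 2 is a CI test between $X_j$ and the label of the experiment, given $X_{W-j}$, on reweighted data. PEEL uses at most $N^{k+1}$ such tests.

**Example 2.** Consider a chain $1\to2\to3$ of signs with $p_{\{1,2\}}=1+\beta x_2x_3$, $p_{\{1,3\}}=1+\alpha x_1x_2$ and $p_{\{2,3\}}=1$, where $\alpha\beta\ne0$. A gene passes Step 2 exactly when the ratio of its two experiments is free of that gene. Whatever $s$ is, only gene 3 passes. After Step 3, gene 2 passes, and then gene 1.

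### 3.3 Identifiability results

**Theorem 3.3 (Identifiability of selection).** Consider the models of width at most $k$ that satisfy Assumption 2.1.

(a) If $\mathcal T$ is $2k$-covering, every run of PEEL returns $s/\int s\,dq$. Hence the survival function, up to scale, and all $p_T$ with $T\in\mathcal T$ are identifiable.

(b) Suppose that $\mathcal T$ is not $2k$-covering, and that each $q_i$ has an event of probability $1/2$, as every continuous law does. Then two of these models give the same data, although $s\equiv1$ in one and $s$ is nonconstant in the other.

Thus double perturbations recover selection in every acyclic network. If even one pair is never perturbed jointly, the mere presence of selection cannot always be decided.

**Remark 3.4.** The number $2k$ has a simple origin. Randomizing the at most $k$ genes of $A_i$ makes $X_i$ independent of all earlier genes. Two rival models may order the genes differently, so comparing them takes an experiment that does this for one gene in each. If some $2k$ genes are never randomized together, their highest-order interaction can be moved between the network and the survival function. The proofs are in Appendices B.1 and B.2.

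**Single-gene perturbations.** Example 1 shows that CI faithfulness does not rescue the design $\{\emptyset,\{1\},\dots,\{N\}\}$. A different generic condition does.

Consider a DAG over genes and independent latent roots, in which every gene has a positive conditional density given its parents. As in [1], two genes form a *confounded pair* if they share a latent parent. Call $W\subseteq V$ *ancestral* if it contains the observed parents of its members. For such a set and $i\in W$, let the *district* $D_i$ be the set of genes connected to $i$ by a chain of confounded pairs inside $W$, including $i$. Put $\lambda_i=p_\emptyset^W/p_{\{i\}}^W$.

**Assumption 3.5 (Ratio faithfulness).** For every ancestral $W$ and every $i\in W$:

- (F1) $\lambda_i$ depends on every gene in $D_i\cup\mathrm{pa}(D_i)$;
- (F2) if $i$ has a child in $D_i$, then $\int\lambda_i\,dq_i$ is not a finite constant.

Condition (F1) is ordinary faithfulness for the perturbation indicator before selection. Condition (F2) excludes an accidental constraint of Verma type [11]. Neither involves $s$.

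**Theorem 3.6 (Single-gene perturbations).** Among these DAG models satisfying Assumptions 2.1 and 3.5, selection is identifiable from the observational data and one hard perturbation of each gene. Moreover, fix any such graph, any finite state spaces of size at least two, and any $q_i$ of full support. Then Assumption 3.5 holds for Lebesgue-almost all conditional probability tables.

The two graphs of Example 1 entail the same CI relations. Theorem 3.6 separates their generic models from single-gene data.

**Soft perturbations.** Now let the network be acyclic with $X\in\mathbb R^N$. A *shift* $\theta\in\mathbb R^N$ changes the equations to $X_i=f_i(X_{\mathrm{pa}(i)},U)+\theta_i$. Here we consider the models whose unselected laws have positive Lebesgue densities $p_\theta$ and whose survival functions are bounded away from zero.

**Theorem 3.7 (Shifts).** Give each gene two nonzero doses with an irrational ratio.

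(a) Selection is identifiable from the experiments that apply these doses to at most two genes at a time, including the observational experiment.

(b) If all exponential moments of each $X_j$ are finite under $p_0$, the doses need not be known.

(c) If some two genes are never shifted together, the presence of selection is not identifiable, whatever doses are used.

**Regulation and confounding.** For an acyclic network and $C\subseteq V$, let $\kappa_C(x)$ be the density of $X_C$ when all other genes are set to $x_{V\setminus C}$. An edge $i\to j$ is *effective* if $\kappa_{\{j\}}$ depends on $x_i$. A pair is *effectively confounded* if $\kappa_{\{i,j\}}\ne\kappa_{\{i\}}\kappa_{\{j\}}$. This cannot happen when the two genes have independent disturbances.

**Corollary 3.8.**

(a) Under Theorem 3.3(a), 3.6 or 3.7(a), the selection pairs are identified exactly. So is every feature of the network that the same experiments would identify in the absence of selection.

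(b) Let $d\ge1$. Consider acyclic models satisfying Assumption 2.1, with at most $d$ regulators per gene and all edges effective. The hard perturbations of at most $2d$ genes identify all edges, all effectively confounded pairs and all selection pairs, in whatever combination they occur.

## 4 Finite-Sample Guarantee

Without faithfulness there is no minimum signal strength to assume, so the estimation error can be bounded uniformly. For positive functions, write
$$\Delta(f,g)=\max\log(f/g)-\min\log(f/g).$$
This vanishes exactly when $f\propto g$.

**Theorem 4.1.** In the setting of Theorem 3.3(a), let each gene have at most $M$ levels, and let $s$ depend on an unknown set of at most $r$ genes. Suppose that, in each experiment, every configuration of at most $2r$ genes has probability at least $\mu>0$ among surviving cells. Observe $n$ independent surviving cells per experiment, and put
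$$\eta=\sqrt{\frac{2r\log(NM+1)+\log(2|\mathcal T|/\delta)}{2n}} .$$
There is an estimator $\hat s$ such that, if $\eta\le\mu/4$, then with probability at least $1-\delta$,
$$\Delta(\hat s,s)\le 2^{2r^2+3r+3}\,\eta/\mu .$$

For acyclic networks under double perturbations, with $r,M,\mu,\delta$ fixed, accuracy $\varepsilon$ therefore takes $O(\varepsilon^{-2}\log N)$ cells per experiment.

## 5 Conclusion and Discussion

Perturbations can measure selection and undo it under arbitrary latent confounding. For networks of width at most $k$, the exact requirement is that every $2k$ genes be randomized together at least once. In the acyclic case, double perturbations work for every positive model, and single perturbations work among ratio-faithful ones. Our results are theoretical, and we report no experiments on expression data. Limitations are discussed in Appendix C.

# Appendix

## A Related work

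**Interventional causal discovery under selection.** The closest results are [1–3], which identify equivalence classes from CI relations under faithfulness. Carey et al. [4] characterize when two acyclic graphs with latent and selection variables can generate the same sets of data. Their experimenter knows the temporal order and the perturbation laws, and can observe and then overwrite every variable. We ask instead whether given data from small experiments determine the selection function. Nanavati et al. [5] detect confounding and selection from dependent mechanism shifts. Dai et al. [6] study selection that precedes the intervention.

**Recovery from selection bias.** Bareinboim et al. [14] give recoverability criteria for a known graph. That selection cancels from odds ratios is classical [16], and it is the reason our tests work on selected data. The label of the experiment plays the role of an instrument for selection, as in [17], where identification rests on a completeness condition. Evans and Didelez [15] use known marginal structure to undo selection generically in discrete models. We share their idea of using constraints on the unselected law. In Theorem 3.3, however, the structure is unknown and there is no exceptional set.

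**Experimental design.** Designs for learning graphs without selection are known under latent confounding [13] and under feedback [18]. The tests in Corollary 3.8(b) adapt the idea of intervening on parent sets from [13].

## B Proof

### B.1 Lemma 3.2 and Theorem 3.3(a)

Fix an ordering with $|A_i|\le k$ for all $i$.

**Lemma B.1.** If $i$ is the last element of $W$ and $T\supseteq A_i$, then $p_T^W=p_T^{W-i}$.

*Proof.* Delete all edges into $T$. Suppose that a directed path remains from $i$ to an earlier gene. The first vertex on it that precedes $i$ belongs to $A_i\subseteq T$. This is impossible, since that vertex has an incoming edge.

Hence the set $C$ consisting of $W-i$ and its ancestors in the remaining graph omits $i$. By unique solvability for $C\setminus T$, the vector $X_C$ is a function of $U$ and $Z_{C\cap T}$. It is therefore independent of $X_i=Z_i$, whose density is $1$. ∎

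*Proof of Lemma 3.2.* Write $W=\{i_1\prec\dots\prec i_\ell\}$, $W_l=\{i_1,\dots,i_l\}$ and $j=i_a$. Let $\pi$ be the common conditional density. We show by downward induction on $l=\ell,\dots,a$ that $\pi$ depends only on $x_{W_l}$. This is clear for $l=\ell$.

Assume it for $l$. Since $|B\cup A_{i_l}|\le2k$, some $T\in\mathcal T$ contains this set. Integrating the identity $p_T^W=\pi\,p_T^{W-j}$ over $x_{W\setminus W_l}$ gives
$$\pi=p_T^{W_l}\big/p_T^{W_l-j}. \tag{2}$$
If $l>a$, Lemma B.1 shows that neither the numerator nor the denominator depends on $x_{i_l}$. This is the induction step. If $l=a$, Lemma B.1 shows that the numerator equals the denominator, so $\pi=1$. ∎

*Proof of Theorem 3.3(a).* Put $s_W=\int s\,dq_{V\setminus W}$, so that $0<s_W\le1$. We claim that throughout the algorithm
$$m_T=c_T\,s_W\,p_T^W \tag{3}$$
for positive constants $c_T$. At the start this is (1).

Assume (3) and fix $j\in W$. Let $\pi_T=p_T^W/p_T^{W-j}$ and $\tilde\pi_T=m_T/\int m_T\,dq_j$. Then
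$$\tilde\pi_T=\frac{s_W\pi_T}{\int s_W\pi_T\,dq_j},\qquad \pi_T=\frac{\tilde\pi_T/s_W}{\int(\tilde\pi_T/s_W)\,dq_j}.$$
So $\tilde\pi_T$ is the same across a family of experiments exactly when $\pi_T$ is.

By Lemma B.1, the last element $j$ of $W$ passes Step 2 with $B=A_j$. The algorithm can therefore always proceed.

Conversely, let $(j,B)$ be any pair that passes. Lemma 3.2 gives $\pi_T=1$ for $T\supseteq B$, so $\rho_j=s_W/s_{W-j}$. For every $T\in\mathcal T$, Step 3 then produces
$$\int c_T\,s_{W-j}\,p_T^W\,dq_j=c_T\,s_{W-j}\,p_T^{W-j}.$$
This proves (3). The product of the $\rho_j$ telescopes to $s_V/s_\emptyset=s/\int s\,dq$. ∎

### B.2 Theorem 3.3(b)

Some set $R$ of exactly $\min(2k,N)$ genes lies in no target. Choose functions $h_i$ with values $\pm1$ and mean zero under $q_i$. Put $\chi(x)=\prod_{i\in R}h_i(x_i)$.

**Lemma B.2.** Let $\emptyset\ne B\subseteq R$. Let $b$ be a real function on the subsets of $R$ that vanishes on all supersets of $B$. For all small $\varepsilon>0$, there is a network of width at most $|B|$ with
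$$p_T=1+\varepsilon\, b(T\cap R)\,\chi>0\qquad\text{for all }T\subseteq V .$$

*Proof.* We specify equations for the signs $Y_i=h_i(X_i)$. Each unperturbed $X_i$ is then drawn, with private noise, from $q_i$ conditioned on its sign. The density of $X$ with respect to $q$ is thus the density of $Y$ with respect to the uniform law.

Let $\mathcal D=\{E\subseteq R:B\not\subseteq E\}$, and let the $\xi_v$ be independent latent uniform signs. For $E\in\mathcal D$ and $\sigma=\pm1$, pick $c\in B\setminus E$ and define the regime $(E,\sigma)$ by
$$Y_v=\xi_v\quad(v\ne c),\qquad Y_c=\sigma\prod_{v\in E}Y_v\prod_{v\in R\setminus E,\ v\ne c}\xi_v .$$
There are three cases under a perturbation $T$.

- If $T\cap R\subseteq E$, the signs are uniform subject to $\chi=\sigma$. Their density is $1+\sigma\chi$.
- If $c\in T$, all signs are independent and uniform.
- If $c\notin T$ and $T$ contains another $v\in R\setminus E$, then $\xi_v$ enters only $Y_c$. Again all signs are independent and uniform.

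So this regime has density $1+\sigma\,\mathbf 1[T\cap R\subseteq E]\,\chi$.

By downward induction on $|E'|$, choose numbers $\alpha_E$ such that
$$b(E')=\sum_{E\in\mathcal D,\ E\supseteq E'}\alpha_E\qquad(E'\in\mathcal D).$$
The same identity holds for $E'\supseteq B$, where both sides vanish. Take $\varepsilon\sum_E|\alpha_E|<1$. Let a latent switch choose the regime $(E,\operatorname{sign}\alpha_E)$ with probability $\varepsilon|\alpha_E|$, and otherwise set $Y=\xi$. This gives the stated densities.

For each value of the switch the equations are recursive, so they are uniquely solvable on every subset. All edges end in $B$. In an ordering that puts $B$ last, we have $A_i=\{i\}$ for $i\notin B$ and $A_i\subseteq B$ for $i\in B$. ∎

Split $R$ into nonempty sets $R_1,R_2$ of size at most $k$. Define
$$b(E)=-\mathbf 1[R_1\not\subseteq E],\qquad b'(E)=\mathbf 1[R_1\subseteq E\text{ and }E\ne R].$$
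The function $b$ vanishes on supersets of $R_1$, and $b'$ vanishes on supersets of $R_2$. Lemma B.2, with a common $\varepsilon<1$, gives two networks of width at most $k$.

No target contains $R$. So for every $T\in\mathcal T$, the pair $(p_T,p'_T)$ is either $(1-\varepsilon\chi,\,1)$ or $(1,\,1+\varepsilon\chi)$. Take $s=1$ and $s'=(1-\varepsilon\chi)/2$. Since $\chi^2=1$, we have $s'p'_T\propto s\,p_T$ in both cases. ∎

### B.3 Theorem 3.6

**Identification.** We use the district factorization of Tian and Pearl [10]. Let $g_v$ be the conditional density of gene $v$ given its observed and latent parents. Put $Q_C=\mathbb E_L\prod_{v\in C}g_v$, where the expectation is over the latent roots. For ancestral $W$ we have $p_T^W=Q_{W\setminus T}$. Different districts involve disjoint sets of independent latents, so
$$\lambda_i=Q_{D_i}/Q_{D_i-i}. \tag{4}$$

We maintain an ancestral set $W$, initially $V$, and functions $m_T$ satisfying (3). Then $m_\emptyset/m_{\{i\}}$ gives $\lambda_i$ up to a constant. Let $H_i$ be the set of genes on which it depends. By (4) and (F1), $H_i=D_i\cup\mathrm{pa}(D_i)$. In a fixed topological order, the last element of $H_i$ lies in $D_i$. Hence $H_i=H_j$ exactly when $D_i=D_j$.

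We claim that $j\in W$ has no child in $W$ if and only if both of the following hold:

1. $\int\lambda_j\,dq_j$ is a finite constant;
2. $H_i=H_j$ for every $i\in W$ with $j\in H_i$.

Suppose that $j$ has no child in $W$. Then $Q_{D_j-j}$ is free of $x_j$ and equals $\int Q_{D_j}\,dq_j$, so condition 1 holds. Also, $j\in H_i$ forces $j\in D_i$, so condition 2 holds. Conversely, a child of $j$ in $D_j$ violates condition 1 by (F2). A child $i\in W\setminus D_j$ violates condition 2.

The data thus determine a gene $j$ with no child in $W$. For this gene, $p^W_{\{j\}}=Q_{W-j}$ is free of $x_j$. Therefore
$$\rho_j:=\frac{m_{\{j\}}}{\int m_{\{j\}}\,dq_j}=\frac{s_W}{s_{W-j}} .$$
Step 3 of PEEL now yields (3) for the ancestral set $W-j$. Iterating gives $\prod_j\rho_j=s/\int s\,dq$.

**Genericity.** We use the polynomial argument of Meek [12]. Assumption 3.5 consists of finitely many conditions. Each fails only where certain rational functions of the positive probability tables all vanish. It suffices to find, for each condition, one positive parameter value at which it holds.

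Fix $W$ and $i$, and write $D=D_i$. Choose $v$ and $c\in D$ as follows.

- For dependence on a gene $v\in D$, put $c=v$.
- For dependence on a gene $v\in\mathrm{pa}(D)\setminus D$, let $c$ be a child of $v$.
- For (F2), put $v=i$ and let $c$ be a child of $i$.

Take a shortest chain of confounded pairs $i=v_0,\dots,v_l=c$ in $W$, with shared latent parents $L_1,\dots,L_l$. These latents are distinct because the chain is shortest. Give each $L_a$ a positive law under which some function $\xi_a(L_a)\in\{\pm1\}$ has mean zero. For each gene $u$, choose $h_u(x_u)$ with $0<|h_u|<1$ and mean zero under $q_u$.

Put $\xi_0=1$. Put $\xi_{l+1}=1$ if $v=c$, and $\xi_{l+1}=h_v(x_v)$ otherwise. Define
$$g_{v_a}=1+h_{v_a}\,\xi_a\,\xi_{a+1}\qquad(0\le a\le l),$$
and $g_u=1$ for all other genes. These are positive conditional densities compatible with the graph.

Expand the product in $Q_D$. A term indexed by a nonempty proper subset of the chain contains some $\xi_a$, $1\le a\le l$, exactly once, and so has mean zero. Therefore $Q_{D-i}=1$ and
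$$\lambda_i=1+\xi_{l+1}\prod_{a=0}^l h_{v_a}.$$
In the first two cases this depends on $x_v$. In the third case $l\ge1$, and
$$\int\lambda_i\,dq_i=1+\Big(\int h_i^2\,dq_i\Big)\prod_{a=1}^l h_{v_a}$$
is nonconstant. ∎

### B.4 Theorem 3.7

We use two facts. First, if $i$ is the last element of $W$ in a topological order, then shifting $i$ leaves $X_{W-i}$ unchanged. With $e_i$ the $i$th unit vector,
$$p^W_{\theta+ue_i}(x+ue_i)=p^W_\theta(x). \tag{5}$$

Second, let $\log g$ be bounded. Suppose that $g(x+ue_i)/g(x)$ is constant for each of the two doses $u$ of gene $i$. Then $g$ is free of $x_i$. Indeed, iteration and boundedness force both constants to be $1$. So $g$ is invariant under a dense group of translations along $e_i$. By continuity of translation in $L^1_{\rm loc}$, it is invariant under all of them.

**(a)** Take two models with the same data, and put $w=s/s'$. Then $\log w$ is bounded, and $p'_\theta\propto w\,p_\theta$ in every experiment. Suppose that $w$ depends only on $x_W$, and let $j$ be last in $W$ for the primed network. We show that $w$ is free of $x_j$. Induction on $|W|$ then shows that $w$ is constant.

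Fix a dose $t$ of gene $j$, and put $\rho(x)=w(x)/w(x+te_j)$. Marginalize to $W$ and apply (5) to the primed network. For $C=W$ this gives
$$p^{C}_{\theta+te_j}(x+te_j)=b_\theta\,\rho(x)\,p^{C}_\theta(x) \tag{6}$$
with constants $b_\theta>0$, whenever $\theta=0$ or $\theta$ applies a dose to one gene other than $j$. By integration, (6) also holds for every $C$ with $j\in C\subseteq W$ such that $\rho$ depends only on $x_C$.

Take such a set $C$, and let $i$ be its last element for the unprimed network. Suppose that $i\ne j$, and let $u$ be a dose of gene $i$. Evaluate (6) for $\theta=ue_i$ at the point $x+ue_i$, and apply (5) to both sides:
$$p^C_{te_j}(x+te_j)=b_{ue_i}\,\rho(x+ue_i)\,p_0^C(x).$$
Comparison with (6) for $\theta=0$ shows that $\rho(x+ue_i)/\rho(x)$ is constant. By the second fact, $\rho$ is free of $x_i$, so we may remove $i$ from $C$.

Eventually $j$ is last in $C$. Then (5) and (6) give $b_0\rho=1$. This holds for both doses $t$, so the second fact shows that $w$ is free of $x_j$.

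**(b)** Let $G(z)=P_0(X_j>z)>0$ be the unselected tail, and let $t$ be a true dose of gene $j$. Since $s$ is bounded away from zero, the observable ratio
$$\frac{\tilde P_{te_j}(X_j>z+u)}{\tilde P_0(X_j>z)}$$
lies within constant factors of $G(z+u-t)/G(z)$.

Suppose that another model explains this experiment with dose $u$. The same argument, applied to that model, shows that the ratio is bounded away from $0$ and $\infty$. If $u\ne t$, it follows that $G(z+|u-t|)\ge c\,G(z)$ for all $z$ and some $c>0$. Iterating gives an exponential lower bound on $G$, which contradicts the finiteness of all exponential moments. So the doses agree, and (a) applies.

**(c)** Let the two genes be 1 and 2, and make all other genes independent Gaussians. Let $\phi$ be the density of a standard Gaussian plus an independent uniform variable on $[0,1]$. This sum is uniform modulo $1$. Hence $\int\phi(z)g(z+y)\,dz=\int_0^1g$ for every bounded $g$ of period $1$. Put
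$$F(z)=1+\tfrac12\cos2\pi z,\qquad \gamma(t)=\int_0^1\frac{F(y-t)}{F(y)}\,dy .$$

In the first model, $s=1$ and $X_1=L+\theta_1$ with $L\sim\phi$ latent. Given $(X_1,L)$, the variable $X_2-\theta_2$ has density
$$\frac{\phi(z)\,F(z+L)}{F(z+X_1)\,\gamma(X_1-L)} .$$
In the second model, $X_2-\theta_2\sim\phi$. Given $X_2$, the variable $X_1-\theta_1$ has density $\phi(z)F(z+X_2)$. Its survival function is $s'=1/(2F(x_1+x_2))\in[1/3,1]$.

Write $y=x_1+x_2$ and $\Phi=\phi(x_1-\theta_1)\phi(x_2-\theta_2)$. The selected densities of $(X_1,X_2)$ are proportional to
$$\Phi\,\frac{F(y-\theta_1-\theta_2)}{F(y-\theta_2)}\qquad\text{and}\qquad\Phi\,\frac{F(y-\theta_1)}{F(y)} .$$
They coincide whenever $\theta_1=0$ or $\theta_2=0$. ∎

### B.5 Corollary 3.8

Part (a) holds because $s$ is determined up to scale and every unselected law is determined.

For (b), the design is $2$-covering. By Theorem 3.3(a), two models with the same data have the same $p_T$ for $|T|\le2d$. If $T$ is disjoint from $C$ and contains $\mathrm{pa}(C)\setminus C$, then $\kappa_C=p_T^{T\cup C}$, because $X_T$ is independent of $U$ and has density $1$.

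Taking $T=\mathrm{pa}(j)\cup\mathrm{pa}'(j)$ gives $\kappa_{\{j\}}=\kappa'_{\{j\}}$. All edges are effective, so $\mathrm{pa}(j)=\mathrm{pa}'(j)$. Taking $T=(\mathrm{pa}(i)\cup\mathrm{pa}(j))\setminus\{i,j\}$ then gives $\kappa_{\{i,j\}}=\kappa'_{\{i,j\}}$. ∎

### B.6 Theorem 4.1

We need a quantitative form of Lemma 3.2. The function $\Delta$ satisfies the triangle inequality. It is unchanged when both arguments are multiplied by the same positive function, and it does not increase when a coordinate is integrated out.

Write $f\approx_\varepsilon g$ if $|\log(f/g)|\le\varepsilon$ everywhere. This relation is also preserved by integration. If $\Delta(f,g)\le\varepsilon$, then $f/\int f\,dq_j\approx_\varepsilon g/\int g\,dq_j$.

**Lemma B.3.** Take two networks of width at most $k$ and a $2k$-covering design. Let $w$ be a positive function of $x_W$, where $|W|=\ell$. Suppose that $\Delta(p_T'^W,\,w\,p_T^W)\le\varepsilon$ for all $T\in\mathcal T$. Then
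$$\Delta(w,1)\le(K_\ell-1)\,\varepsilon,\qquad K_\ell=\prod_{l=1}^{\ell}(2^{l+1}-1)\le2^{\ell(\ell+3)/2}.$$

*Proof.* We use induction on $\ell$. The case $\ell=0$ is trivial.

Let $j$ be last in $W$ for the primed network, and put $\pi=w^{-1}/\int w^{-1}dq_j$. For $T\supseteq A'_j$, Lemma B.1 shows that $p_T'^W$ is free of $x_j$. Hence
$$p_T^W\approx_\varepsilon\pi\,p_T^{W-j}. \tag{7}$$

Order $W$ by the unprimed network, with $i_l$, $W_l$ and $j=i_a$ as in B.1. Start from $\pi_\ell=\pi$ and $\varepsilon_\ell=0$. Suppose that $l\ge a$ and $\pi\approx_{\varepsilon_l}\pi_l$, where $\pi_l$ depends only on $x_{W_l}$. Choose $T\supseteq A'_j\cup A_{i_l}$. Substituting $\pi_l$ in (7) and integrating gives
$$\pi_{l-1}:=p_T^{W_l}\big/p_T^{W_l-j}\approx_{\varepsilon+\varepsilon_l}\pi_l .$$
So $\pi\approx_{\varepsilon_{l-1}}\pi_{l-1}$ with $\varepsilon_{l-1}=2\varepsilon_l+\varepsilon$. As in (2), $\pi_{l-1}$ depends only on $x_{W_{l-1}}$ if $l>a$, and equals $1$ if $l=a$. Therefore $|\log\pi|\le(2^\ell-1)\varepsilon$.

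The function $w_1=w\pi$ is free of $x_j$ and satisfies $\Delta(w,w_1)\le(2^{\ell+1}-2)\varepsilon$. Thus the hypothesis holds for $w_1$ and $W-j$ with error $(2^{\ell+1}-1)\varepsilon$. By induction,
$$\Delta(w,1)\le(2^{\ell+1}-2)\varepsilon+(K_{\ell-1}-1)(2^{\ell+1}-1)\varepsilon=(K_\ell-1)\varepsilon .\qquad∎$$

To define $\hat s$, consider the positive models of width at most $k$ whose survival function involves at most $r$ genes. Choose any one whose selected probabilities are within $\eta$ of the empirical frequencies, for all experiments and all configurations of at most $2r$ genes. Let $\hat s$ be its survival function, or put $\hat s=1$ if there is no such model.

There are at most $(NM+1)^{2r}$ such configurations. By Hoeffding's inequality and a union bound, the true model qualifies with probability at least $1-\delta$.

On this event, let $W$ be the set of genes on which $s$ or $\hat s$ depends, so that $|W|\le2r$. The selected marginals of the two models on $W$ have densities proportional to $s\,p_T^W$ and $\hat s\,\hat p_T^W$. Their probabilities differ by at most $2\eta$, so their ratio is within $2\eta/\mu\le1/2$ of $1$. Since $|\log(1+u)|\le2|u|$ for $|u|\le1/2$,
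$$\Delta\big(\hat p_T^W,\,(s/\hat s)\,p_T^W\big)\le8\eta/\mu .$$
Lemma B.3 now gives $\Delta(\hat s,s)\le2^{r(2r+3)}\cdot8\eta/\mu$. ∎

## C Discussion

**Limitations.** The survival function must be the same in every experiment. The results of [1–3] allow soft perturbations of unknown form, which ours do not. Our lower bounds concern the distributions of surviving cells and do not account for survival counts. The estimator of Theorem 4.1 is not claimed to be efficiently computable, and we have not optimized its constant.

**Q1: Is positive survival necessary?**
Yes, for recovering the unselected laws. If $s$ vanishes on a region, the data need not determine how mass is distributed there. This excludes the exact thresholds simulated in [1], but allows thresholds blurred by Gaussian noise in Theorems 3.3 and 3.6.

**Q2: Must the laws $q_i$ be known?**
Some knowledge of the perturbation is needed. Take independent genes and a bounded nonconstant function $a(x_1)\ge1$. Reweight both the natural law and the perturbation law of gene 1 by $a$, and replace $s$ by $s/a$. The data are unchanged in every experiment. A related ambiguity is noted in [3]. Theorem 3.7(b) shows that it can be enough to know that the perturbations are shifts.

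**Q3: What if selection also acts on latent variables?**
An additional survival factor that depends only on $U$ merely changes the law of $U$. The same is true of selection before the perturbation. Such a factor cannot be detected when the law of $U$ is arbitrary. Theorems 3.3(a) and 3.7(a) still recover $s$, together with the laws $p_T$ or $p_\theta$ of the population that passes this factor, provided these laws have positive densities. Survival that depends jointly on $X$ and $U$ in a general way, as allowed in [3, 4], is not covered.
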